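# Minimum Expected Distortion over All Source-Channel Codes for Slow Fading with Diversity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian source is sent over a scalar slowly fading channel whose gain is known only to the receiver, with $b$ channel uses per source symbol. The minimum expected distortion is known within the class of layered broadcast codes. We minimize over all codes in two asymptotic regimes. Under Rayleigh fading with diversity order $L\to\infty$, at any fixed $b$ and average SNR $\rho$, the minimum is $(1+\rho)^{-b}[1+(\kappa+o(1))\sqrt{\ln L/L}]$. We find $\kappa$ in closed form. It is always strictly smaller than the coefficient of optimal layered coding, and it vanishes only at $b=1$. The result extends to other concentrating fading distributions that satisfy a variance condition and a lower-tail condition. For fixed $L\ge2$ and $b>1$, as $\rho\to0$, the best code improves on uncoded transmission by an amount of exact order $\rho^{2L/(L-1)}$.

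## I. Introduction

We study the expected distortion of a Gaussian source that must be delivered within one block of a fading channel, without channel state information at the transmitter (CSIT). A transmitter that does not know the gain must protect against fades, so the distortion exceeds that of a constant channel with the same mean gain. We ask how much of this penalty is unavoidable.

Ng, Gündüz, Goldsmith and Erkip [1], [2] and Tian, Steiner, Shamai and Diggavi [3] combine the broadcast strategy [4] with successive refinement and derive the power distribution that minimizes the expected distortion. Layered coding attains the optimal high-SNR distortion exponent [5]. It need not be optimal at finite SNR: for $b=1$, uncoded transmission is optimal at every gain [6].

For $b\neq1$, hybrid digital-analog codes are given in [7], [8]. Outer bounds based on noisy copies of the source are given in [8], [9], and they characterize the achievable distortions up to multiplicative factors. In [10], a broadcast outer bound is used to bound the finite-blocklength penalty for a binary source. The bound obtained by granting CSIT gives a fading penalty of order only $1/L$. We know of no published determination of the leading term of the penalty for $b\ne1$.

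Theorem 1 determines this term for every fixed $b$ and $\rho$. The main step is a converse, uniform in the blocklength: if the posterior of the source is nearly a white Gaussian at a single SNR, then the mutual information grows at most at an explicit rate beyond that SNR. Theorem 2 gives a nonasymptotic lower bound and the low-SNR result. The converses use the derivative formulas of [11], [12] and the standard Bayesian device of resampling from the posterior. The matching codes are hybrid codes as in [7], in which the digital message selects a subspace, as it does in noncoherent modulation [13].

Section II gives the model and Section III the codes. The converse and the main theorem are derived in Section IV. Section V treats Rayleigh fading with diversity, and Section VI concludes.

## II. System Model

The source is iid $\mathcal{CN}(0,1)$. The channel multiplies its input by $H$ and adds iid $\mathcal{CN}(0,1)$ noise. The coefficient $H$ is constant over the block and known to the receiver. The gain $\gamma=|H|^2$ has distribution function $F$ and mean $\bar\gamma\in(0,\infty)$, and $\rho=\bar\gamma P$.

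A code maps $K$ source symbols to $N\le bK$ channel symbols of expected total energy at most $bPK$. Let $D^*$ be the infimum of the expected mean squared error over all codes and all $K$. Let $D_{\rm lay}$ be the infimum over layered broadcast codes with successive refinement, which is the quantity computed in [1]. Logarithms are natural.

Removing the phase and rescaling gives the real model
$$Y=\sqrt t\,X+Z,\qquad t=bP\gamma .$$
Here $S\sim\mathcal N(0,\mathbf I_n)$ with $n=2K$, $X=X(S)\in\mathbb R^m$ with $m\le bn$ and $\mathrm E|X|^2\le n$, and $Z$ is standard Gaussian.

In lower bounds we may take $X$ bounded. Indeed, for the truncations $X1\{|X|\le k\}$, the upper limit of the minimum mean squared error at each $t$ is at most the original one, as is seen by approximating the decoder by bounded decoders. The reverse Fatou lemma extends this to the average over $t$.

For random vectors or matrices write $\langle U,V\rangle=\frac1n\mathrm E\operatorname{tr}U^TV$ and $\|U\|^2=\langle U,U\rangle$. At fixed $t$, let $\hat S,\hat X$ be the conditional means given $Y$, and let $\Sigma_{SS},\Sigma_{SX},\Sigma_{XX}$ be the conditional covariances. Define
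$$D(t)=\|S-\hat S\|^2,\quad M(t)=\|X-\hat X\|^2,\quad I(t)=\tfrac2nI(S;Y),\quad C(t)=b\ln(1+t/b).$$
We use these known facts [11], [12].

* $I'=M$, $M$ is nonincreasing, $M\le1$, and $I\le C\le t$.
* The Jacobians of $\hat S$ and $\hat X$ with respect to $Y$ are $\sqrt t\,\Sigma_{SX}$ and $\sqrt t\,\Sigma_{XX}$. Also $D'=-\|\Sigma_{SX}\|^2$.
* With $\tilde Z$ an independent standard Gaussian vector, $\frac2nI(S;Y,\sqrt\theta S+\tilde Z)$ is jointly concave in $(t,\theta)\in[0,\infty)^2$. Its gradient at $(t,0)$ is $(M,D)$.

The *gap* to the rate-distortion bound is
$$c(t)=I(t)+\ln D(t)=\tfrac2n\,\mathrm E\,\mathrm{KL}\big(P_{S|Y}\,\big\|\,\mathcal N(\hat S,D\mathbf I)\big)\ge0. \tag{1}$$

We record three elementary estimates. First, if a law $\mu$ has mean $v$ and $0\prec\Gamma\preceq\nu\mathbf I$, the variational formula with a linear test function gives
$$|v-v_0|^2\le2\nu\,\mathrm{KL}(\mu\,\|\,\mathcal N(v_0,\Gamma)). \tag{2}$$

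Second, let $\Phi(x)=x-1-\ln x$. By the Gaussian maximum-entropy bound, the expected average of $\Phi$ over the eigenvalues of $\Sigma_{SS}/D$ is at most $c$. Since $(x-1)^2\le2(1+x)\Phi(x)$, Cauchy–Schwarz gives, for every random matrix $G$ of operator norm at most $\Lambda$,
$$\big|\,\|G\Sigma_{SS}^{1/2}\|^2-D\|G\|^2\big|\le2\Lambda^2\sqrt c. \tag{3}$$

Third, put $V_S=\|\hat S-\mathrm E[\hat S|S]\|^2$ and $V_X=\|\hat X-\mathrm E[\hat X|S]\|^2$. The vector $X-\mathrm E[\hat X|S]$ has squared norm $M-V_X$ and inner product $M$ with $X$. Since $\|X\|\le1$,
$$V_X\le M-M^2. \tag{4}$$

Throughout, $S^*$ denotes a sample from $P_{S|Y}$ that is independent of all other variables given $Y$, and $X^*=X(S^*)$.

## III. Hybrid Coding with Message-Dependent Subspaces

Fix a design point $t_1>0$, put $u_1=e^{C(t_1)}-1$, and define
$$\Delta(t;t_1)=e^{-C(t_1)}\times\begin{cases}\dfrac{1+t_1}{1+t},&b\ge1,\\[2ex]1-b+\dfrac{b(b+u_1)}{b+u_1t/t_1},&b<1.\end{cases}$$

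**Proposition 1.** For every fading distribution, $D^*\le\Pr(t<t_1)+\mathrm E_H[\Delta(t;t_1)]$.

*Proof.* For $b=1$ use uncoded transmission. Otherwise we use the large deviations of the beta distribution. A uniformly random subspace of relative dimension $\beta$ in $\mathbb R^k$ captures at least a fraction $\alpha\in(\beta,1)$ of the energy of a fixed vector with probability $e^{-k\psi(\beta,\alpha)/2+o(k)}$, where
$$\psi(\beta,\alpha)=\beta\ln\frac\beta\alpha+(1-\beta)\ln\frac{1-\beta}{1-\alpha}.$$
Let $n\to\infty$ with $m/n\to b$. The limits below hold in probability.

*Case $b>1$.* Put $\alpha(t)=(1+t)/(b+t)$ and choose
$$0<R<b\,\psi(1/b,\alpha(t_1))=C(t_1)-\ln(1+t_1).$$
Quantize $S$ to one of $e^{nR/2}$ points $s_j$, with $|S-s_j|^2/n\to e^{-R}$. Send $X=e^{R/2}O_j(S-s_j)$, where the $O_j$ are independent uniformly random $m\times n$ isometries.

The range of the true $O_j$ captures a fraction $\alpha(t)+o(1)$ of the energy of $Y$, and $\alpha$ is increasing. The other isometries are independent of $Y$. By the union bound, choosing the range that captures the most energy recovers $j$ whenever $t\ge t_1$. Linear estimation of the residual then gives distortion $e^{-R}/(1+t)$. Let $R$ increase to its upper limit.

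*Case $b<1$.* Choose $0<Q<u_1/b$ and put
$$\alpha=\frac{b(1+Q)}{1+bQ},\qquad R=\psi(b,\alpha)=\ln(1+bQ)-b\ln(1+Q),\qquad a=\frac{bQ}{t_1}<1.$$
Draw $e^{nR/2}$ independent uniformly random $n\times m$ isometries $O_j$. Choose $j$ to maximize $|O_j^TS|$, so that $|O_j^TS|^2/n\to\alpha$. Send $X=x_j+\sqrt{a/\alpha}\,O_j^TS$, where the $x_j$ are independent and uniform on the sphere of squared radius $(1-a)n$.

The codeword $x_j$ is received at signal-to-interference-and-noise ratio $\zeta=t(1-a)/(b+ta)$. A wrong codeword attains the limiting correlation of $x_j$ with $Y$ with probability $(1+\zeta)^{-m/2+o(n)}$. For $t\ge t_1$,
$$b\ln(1+\zeta)\ge C(t_1)-b\ln(1+Q)>R,$$
so maximum-correlation decoding recovers $j$. Linear estimation of $O_j^TS$ gives distortion $1-\alpha+\alpha/(1+Qt/t_1)$. This tends to $\Delta(t;t_1)$ as $Q\uparrow u_1/b$.

In both cases, scale $X$ down whenever $|X|^2>n$; the scale factor tends to one. Output zero if $t<t_1$. Otherwise project the reconstruction onto the ball of radius $2\sqrt n$, which makes the normalized error uniformly integrable. The limits then hold in expectation, and some codebook does at least as well as the average. ∎

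Put $\bar t=b\rho$, $D_\infty=(1+\rho)^{-b}$ and $u=(1+\rho)^b-1$. The magnitudes of the log-log slopes of $e^{-C(t)}$ and $\Delta(t;\bar t)$ at $t=\bar t$ are, respectively,
$$\kappa_0=\frac{b\rho}{1+\rho},\qquad \kappa_1=\begin{cases}\dfrac{b\rho}{1+b\rho},&b\ge1,\\[2ex]\dfrac{bu}{b+u},&b<1.\end{cases} \tag{5}$$
We have $0<\kappa_1\le\kappa_0$, with equality only at $b=1$.

## IV. Minimum Expected Distortion

We now show that no code with a small gap has a slope better than $\kappa_1$. Consider any sequence of codes and SNRs such that
$$t\to\bar t,\qquad c(t)\to0. \tag{6}$$
The blocklengths are arbitrary, and no rate of convergence is assumed. This matters because, in the application, the gap may be much larger than the penalty to be measured. Note that $D\ge e^{-t}$ stays bounded away from zero.

The first step shows that the encoder is nearly affine under the posterior.

**Lemma 1.** Every sequence satisfying (6) has a subsequence with the following property. For each $\eta>0$ there are $m\times n$ matrices $G_\eta(Y)$, with operator norms bounded by a constant $\Lambda_\eta$, such that eventually
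$$\|X-\hat X-G_\eta(Y)(S-\hat S)\|\le\eta. \tag{7}$$

*Proof.* Given $S$, expand $\hat S$ and $\hat X$ in Hermite polynomials of $Z$. Let $w_k$ and $w'_k$ be the squared norms of their parts of degree $k$. Each sequence sums to at most one. Pass to a subsequence on which $D$, $M$ and all these weights converge.

Fix $h\in(0,1)$ and put $\tau=th$. Write $Z=\sqrt{1-h}\,Z_0+\sqrt h\,W$ with $Z_0,W$ independent standard Gaussian vectors. Let $\bar s,\bar x,A,B$ be the conditional means of $\hat S,\hat X,\Sigma_{XX},\Sigma_{SX}$ given $(S,Z_0)$. By Gaussian integration by parts, the part of $\hat X$ linear in $W$ is $\sqrt\tau AW$, and
$$\hat S=\bar s+\sqrt\tau BW+\varepsilon,$$
where $\varepsilon$ has degree at least two in $W$.

Resample $W$ to obtain a second output. The two outputs together are equivalent to one observation at SNR $t/(1-h/2)\le t+\tau$. By (1) and $I'\le1$, their joint distortion is at least $De^{-c-\tau}$. Each of the two estimates is therefore within squared distance $c+\tau$ of the joint estimate. Their squared distance from each other is $2\|\hat S-\bar s\|^2$, so
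$$\tau\|B\|^2\le\|\hat S-\bar s\|^2=\sum_kw_k\big(1-(1-h)^k\big)\le2(c+\tau). \tag{8}$$
Since (8) holds for every $h$, the weights $w_k$ converge in $\ell^1$, and their limits satisfy $\sum_k k\lim w_k\le2\bar t$.

The squared norm of a part of degree $k$ in $Z$ is distributed over the degrees in $W$ according to the law $\mathrm{Bin}(k,h)$. By dominated convergence, as $h\to0$,
$$\begin{aligned}\lim\|\varepsilon\|^2&=\sum_k(\lim w_k)\Pr(\mathrm{Bin}(k,h)\ge2)=o(h),\\ \lim\tau\|A\|^2&=\sum_k(\lim w'_k)\,kh(1-h)^{k-1}=o(1).\end{aligned} \tag{9}$$

Given $(S,Z_0)$, compare the law of $(W,S^*)$ with the Gaussian law in which $W$ is standard and $S^*|W\sim\mathcal N(\bar s+\sqrt\tau BW,D\mathbf I)$. By (1), the expected divergence is $\frac n2(c+\|\varepsilon\|^2/D)$. Under the Gaussian law, $W$ given $S^*$ has covariance at most $\mathbf I$ and mean $\sqrt\tau\,G(S^*-\bar s)$, where
$$G=B^T(D\mathbf I+\tau BB^T)^{-1}.$$
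The chain rule for divergence and (2) give
$$\big\|\mathrm E[W|S,Z_0,S^*]-\sqrt\tau\,G(S^*-\bar s)\big\|^2\le c+\|\varepsilon\|^2/D. \tag{10}$$

Take the inner product of the vector in (10) with $X^*-\bar x$, which is a function of $(S,Z_0,S^*)$ and has norm at most one. We have $\langle X^*-\bar x,W\rangle=\sqrt\tau M$ and
$$\langle X^*-\bar x,G(S^*-\bar s)\rangle=\langle G,B^T\rangle+\langle A,\tau GB\rangle+\langle\hat X-\bar x,G\varepsilon\rangle.$$
A singular value decomposition of $B$ shows that $G$ has operator norm at most $1/(2\sqrt{\tau D})$, and that
$$\|\tau GB\|^2\le\tau\|B\|^2/D,\qquad D\|G\|^2\le\langle G,B^T\rangle.$$
Together with (8), these give
$$M-\langle G,B^T\rangle\le\|A\|\sqrt{\frac{2(c+\tau)}D}+\frac{\|\varepsilon\|}{2\sqrt{\tau D}}+\sqrt{\frac{c+\|\varepsilon\|^2/D}\tau}.$$
By (9), we can fix $h$ so small that the limit of the right side is less than $\eta^2$.

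Set $G_\eta=\mathrm E[G|Y]$. Then $\langle G_\eta,\Sigma_{XS}\rangle=\langle G,B^T\rangle$ and $\|G_\eta\|\le\|G\|$. By (3), the square of the left side of (7) is at most
$$M-2\langle G,B^T\rangle+D\|G\|^2+o(1)\le M-\langle G,B^T\rangle+o(1).\qquad∎$$

Next we show that this affine map hardly depends on the noise. This forces both estimates to fluctuate with the noise.

**Lemma 2.** Along the subsequence of Lemma 1,
$$V_X\ge tM^2-o(1),\qquad V_S\ge tDM-o(1).$$

*Proof.* We may assume $\lim M>0$. Let $Y'=\sqrt tX+Z'$ have independent noise, and let $\Sigma_2=\operatorname{Cov}(S|Y,Y')$. For $\eta_1<\eta$, write $G,G'$ for $G_\eta(Y),G_\eta(Y')$, and $G_1,G_1'$ for $G_{\eta_1}(Y),G_{\eta_1}(Y')$.

By (7) and (3), $\sqrt D\|G-G_1\|\le2\eta+o(1)$, and likewise with primes. Given $(Y,Y')$, the residuals in (7) for $G_1$ and $G_1'$ differ by a constant plus $(G_1'-G_1)S$. Hence
$$\|(G_1-G_1')\Sigma_2^{1/2}\|\le2\eta_1.$$
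The expected average of $\Phi$ over the eigenvalues of $\Sigma_2$ is at most $I(2t)\le2t$. So the expected fraction of eigenvalues below $\nu\in(0,1)$ is at most $2t/\Phi(\nu)$. Splitting $\mathbb R^n$ at this eigenvalue gives
$$\|G-G'\|\le\frac{4\eta}{\sqrt D}+\frac{2\eta_1}{\sqrt\nu}+2\Lambda_\eta\sqrt{\frac{2t}{\Phi(\nu)}}+o(1).$$
Take the upper limit along the sequence, then let $\eta_1\to0$, and then $\nu\to0$. This gives $\sqrt D\|G-G'\|\le4\eta+o(1)$. Since $S^*$ is independent of $Y'$ given $Y$, (3) and (7) now yield
$$X^*-\hat X=G'(S^*-\hat S)+r,\qquad\|r\|\le5\eta+o(1). \tag{11}$$

Let $\Pi'$ be the orthogonal projection onto the range of $G'$. It has rank at most $n$. The noise $Z$ is independent of $(S,Y')$, so integration by parts and (11) give
$$\begin{aligned}\langle\hat X-\mathrm E[\hat X|S],\Pi'Z\rangle&=\sqrt t\,\langle\Pi',\Sigma_{XX}\rangle\ge\sqrt t\,(M-\|r\|^2),\\ \langle\hat S-\mathrm E[\hat S|S],G'^TZ\rangle&=\sqrt t\,\langle G',\Sigma_{XS}\rangle\ge\sqrt t\,(M-\|r\|).\end{aligned}$$
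Here $\|\Pi'Z\|\le1$. Also $\sqrt D\|G'^TZ\|=\sqrt D\|G'\|\le\sqrt M+\|r\|+o(1)$, by (3) and (11). Apply Cauchy–Schwarz and let $\eta\to0$. ∎

The power of the channel input limits the first fluctuation, and the variance of the source limits the second.

**Lemma 3.** Under (6), $\limsup tM(t)\le\kappa_1$.

*Proof.* Start from a subsequence that attains the upper limit, which we may assume positive, and refine it as in Lemma 1. By Lemma 2 and (4), $tM^2\le M-M^2+o(1)$. Thus $tM\le t/(1+t)+o(1)$, which settles $b\ge1$.

Let $b<1$. Put $S_1=\mathrm E[\hat S|S]$, $S_2=\mathrm E[S_1|Y]$ and $U=\|S_1-S_2\|^2$. The projection property of conditional expectation gives
$$\langle S_1,S-\hat S\rangle=\langle\hat S,\hat S-S_2\rangle=V_S,\qquad\|\hat S-S_2\|^2=V_S-U.$$
By Cauchy–Schwarz,
$$V_S^2\le(1-D)(V_S-U). \tag{12}$$

To bound $U$ from below, let $\Pi=\Pi(Y)$ be an orthogonal projection of rank $m$ on $\mathbb R^n$ whose range contains the row space of $G_\eta(Y)$. By (1) and the chain rule, the law of $\Pi^\perp S$ given $(Y,\Pi S)$ has expected divergence at most $nc/2$ from the Gaussian law on $\ker\Pi$ with mean $\Pi^\perp\hat S$ and covariance $D\mathbf I$. Conditioning also on the independent output $Y'$ adds $I(S;Y'|Y,\Pi S)$, which is at most $nt\eta^2/2$ by (7). Hence (2) gives
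$$\big\|\Pi^\perp\big(\mathrm E[S|Y,Y',\Pi S]-\hat S\big)\big\|^2\le c+t\eta^2.$$
Since $S_1=\mathrm E[\hat S(Y')|S,Y]$, it follows that
$$\langle S_1,\Pi^\perp(S-\hat S)\rangle=\langle\hat S(Y'),\Pi^\perp(S-\hat S)\rangle\le\sqrt{c+t\eta^2}.$$
On the range of $\Pi$, (3) gives
$$\langle S_1,\Pi(S-\hat S)\rangle=\langle S_1-S_2,\Pi(S-\hat S)\rangle\le\sqrt{bDU}+o(1).$$
Adding the last two bounds and letting $\eta\to0$ yields $U\ge V_S^2/(bD)-o(1)$. Substituting in (12) and using Lemma 2,
$$tM\le\frac{V_S}D+o(1)\le\frac{b(1/D-1)}{b+1/D-1}+o(1).$$
The last fraction increases with $1/D-1$, which is at most $e^{C(t)}-1\to u$. ∎

We can now determine the fading penalty. Consider a sequence of fading distributions with common mean $\bar\gamma$. We say that it has *fade margin* $\delta$ if $\delta\to0$, $\operatorname{Var}\gamma=o(\delta)$, and for every $\eta\in(0,1)$,
$$\frac{F\big(\bar\gamma(1-(1+\eta)\delta)\big)}\delta\to0,\qquad\frac{F\big(\bar\gamma(1-(1-\eta)\delta)\big)}\delta\to\infty. \tag{13}$$
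No density is required. For example, $\gamma=\bar\gamma(1+\delta\xi)$ qualifies whenever $\xi$ has mean zero, finite variance and essential infimum $-1$.

**Theorem 1.** Fix $b>0$ and $P>0$. For every sequence of fading distributions with fade margin $\delta$,
$$D^*=D_\infty\big[1+(\kappa_0-\kappa_1)\delta+o(\delta)\big],\qquad D_{\rm lay}=D_\infty\big[1+\kappa_0\delta+o(\delta)\big],$$
where $\kappa_0,\kappa_1$ are given by (5).

*Proof.* Fix $\eta\in(0,1)$ and put $t_\pm=\bar t\,(1-(1\mp\eta)\delta)$.

*Upper bound.* Apply Proposition 1 with $t_1=t_-$. The outage probability is $o(\delta)$. The second derivative of $\Delta(\cdot\,;t_-)$ is uniformly bounded on $[0,\infty)$, and $\operatorname{Var}t=o(\delta)$. Therefore
$$D^*\le\Delta(\bar t;t_-)+o(\delta)=D_\infty\big[1+(1+\eta)(\kappa_0-\kappa_1)\delta+o(\delta)\big].$$

*Lower bound.* Choose codes whose expected distortion is within $\delta^2$ of $D^*$. By (1), $D(t)\ge e^{-C(t)}(1+c(t))$. By Jensen's inequality, $\mathrm E_H[e^{-C(t)}]\ge D_\infty$. The upper bound therefore implies
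$$\mathrm E_H[c(t)e^{-C(t)}]=O(\delta).$$
By (13), $\Pr(t_-<t\le t_+)/\delta\to\infty$. So there are points $t_0\in(t_-,t_+]$ with $c(t_0)\to0$.

Lemma 3 applies at $t_0$. Since $I'=M$ is nonincreasing, for all $t$ simultaneously,
$$I(t)\le C(t_+)+(\kappa_1+o(1))\,(t-t_+)^+/\bar t. \tag{14}$$
Moreover,
$$\mathrm E_H(t-t_+)^+\le\mathrm E_H(t-t_-)^+\le\bar t-t_-+\bar t\Pr(t\le t_-)=\bar t\,(1+\eta+o(1))\delta.$$
By (1) and Jensen's inequality,
$$\mathrm E_H[D]\ge e^{-\mathrm E_H[I]}\ge D_\infty\big[1+\big((1-\eta)\kappa_0-(1+\eta)\kappa_1\big)\delta-o(\delta)\big].$$
Letting $\eta\to0$ proves the first formula.

*Layered codes.* A single layer at $t_-$ gives the upper bound. For the lower bound, take allocations within $\delta^2$ of $D_{\rm lay}$. Let $\gamma_+=t_+/(bP)$, and let $T$ be the total power of the layers above $\gamma_+$.

At a gain $\gamma\le\gamma_+$ the decoded rate is at most $\ln\frac{1+\gamma P}{1+\gamma T}$. The distortion there exceeds $e^{-C(t)}$ by a factor of at least $(1+\gamma T)^b$, so (13) forces $T\to0$ as before. At every gain the decoded rate is at most $\ln(1+\gamma_+P)+T(\gamma-\gamma_+)^+$. This is (14) with $\kappa_1$ replaced by zero, and the rest of the argument is unchanged. ∎

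## V. Rayleigh Fading with Diversity

As in [1], let $\gamma$ have the Erlang density
$$f_L(\gamma)=\frac{(L/\bar\gamma)^L\gamma^{L-1}e^{-L\gamma/\bar\gamma}}{(L-1)!}.$$
This is the scalar channel obtained from $L$ receive antennas with normalized maximal-ratio combining.

### A. High diversity

Take $\delta=\sqrt{\ln L/L}$. We have $\operatorname{Var}\gamma=\bar\gamma^2/L$, and Stirling's formula gives $F(\bar\gamma(1-a\delta))=L^{-a^2/2+o(1)}$ for each fixed $a>0$. Thus $\delta$ is a fade margin.

**Corollary 1.** For fixed $b,\rho>0$, as $L\to\infty$,
$$\begin{aligned}D^*&=(1+\rho)^{-b}\Big[1+(\kappa_0-\kappa_1+o(1))\sqrt{\ln L/L}\,\Big],\\ D_{\rm lay}&=(1+\rho)^{-b}\Big[1+(\kappa_0+o(1))\sqrt{\ln L/L}\,\Big].\end{aligned}$$

For $b\ge1$, the optimal coefficient is the fraction $(b-1)\rho/(1+b\rho)$ of the layered one. At 0 dB, the optimal layering of [1] asymptotically pays three times the necessary penalty when $b=2$, and more than ten times when $b=1/2$.

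### B. Low SNR

For $b\ge1$, sending each source symbol once with energy $bP$ attains
$$D_{\rm unc}=\mathrm E_H\big[(1+bP\gamma)^{-1}\big].$$
To bound the possible improvement on this value we need a quantitative counterpart of Lemma 3. Write $q=t/(1+t)$.

**Lemma 4.** For every bounded encoder and $0<t\le1/3$,
$$(1+t)M-1\le4c-2tc'.$$

*Proof.* Pad $X$ with zeros so that $m\ge n$. Let $A,B,\Gamma$ be the conditional means of $\Sigma_{XX},\Sigma_{SX},\Sigma_{SS}$ given $S$. Choose orthonormal bases $(e_i)_{i\le n}$ and $(v_j)_{j\le m}$, depending on $S$, with $B^Te_i=\sigma_iv_i$. Put
$$d_i=e_i^T\Gamma e_i,\qquad a_j=v_j^TAv_j,\qquad\lambda_j=ta_j.$$
Positive semidefiniteness gives $t\sigma_i^2\le\lambda_id_i$. Separating the parts linear in $Z$, write
$$\operatorname{Var}(e_i^T\hat S|S)=t\sigma_i^2+y_i,\qquad\operatorname{Var}(v_j^T\hat X|S)=ta_j^2+z_j,$$
with $y_i,z_j\ge0$.

Let $[\![\cdot]\!]$ denote $1/n$ times the expected sum over the index. The mean squared gradient counts a Hermite part of degree $k$ with weight $k$. This fact and (4) give
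$$[\![t\sigma_i^2+2y_i]\!]\le-tD',\qquad[\![\lambda_j^2+tz_j]\!]\le t(M-M^2). \tag{15}$$

We use the differential entropy identity $h(S|Y)=h(S^*|S)-I(S^*;Z|S)$. Given $S$, the variable $e_i^TS^*$ has variance $\nu_i=d_i+t\sigma_i^2+y_i$. The variable $v_j^TX^*$ has variance $a_j+ta_j^2+z_j$ and covariance $\sqrt t\,a_j$ with the standard Gaussian $v_j^TZ$. Twice their mutual information is therefore at least
$$\ln\Big(1+\frac{ta_j^2}{a_j+z_j}\Big)\ge\ln(1+\lambda_j)-tz_j,$$
where the fraction is read as zero if $a_j=0$. The $v_j^TZ$ are independent given $S$, so these bounds add. Hence
$$-I\le[\![\ln\nu_i]\!]-[\![\ln(1+\lambda_j)]\!]+[\![tz_j]\!]. \tag{16}$$

For $i\le n$ put $\omega=(1+(\lambda_i-q)/2)/(1+\lambda_i)$, which lies in $[\frac12,1]$. From $t\sigma_i^2\le\lambda_id_i$,
$$\omega\nu_i\le(1-q/2)d_i+(t\sigma_i^2+2y_i)/2.$$
Now use $\ln x\le\omega x-1-\ln\omega$, and $-\ln(1+r)\le-r+r^2/q$ at $r=(\lambda_i-q)/2\ge-\frac12$. This gives
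$$\ln\frac{\nu_i}{D(1+\lambda_i)}\le\frac{(1-q/2)d_i+(t\sigma_i^2+2y_i)/2}D-1+\frac{3q}4-\lambda_i+\frac{\lambda_i^2}{4q}.$$
Since $q\le1/4$, we also have $-\ln(1+\lambda_j)\le-\lambda_j+\lambda_j^2/(4q)$ for $j>n$, and $tz_j\le tz_j/(4q)$ for all $j$.

Insert these bounds in (16), and use (15), $[\![d_i]\!]=D$ and $[\![\lambda_j]\!]=tM$:
$$0\le c+\frac q4-\frac{tD'}{2D}-tM+\frac{1+t}4(M-M^2).$$
Substituting $-D'/D=M-c'$ and $(1+t)M^2\ge2M-1/(1+t)$ gives the claim. ∎

**Theorem 2.** For every $b,P>0$ and every fading density $f$ with finite mean,
$$D^*\ge D_{\rm unc}-bP\int_0^\infty\gamma\,\big[6bP(1-F(\gamma))-f(\gamma)\big]^+d\gamma. \tag{17}$$
For $f=f_L$ with fixed $L\ge2$ and $b>1$, as $\rho\to0$,
$$D_{\rm unc}-D^*=\Theta\big(\rho^{2L/(L-1)}\big). \tag{18}$$

*Proof.* Put $J=I-\ln(1+t)$ and $g=c/(1+t)$, so that $0\le g\le q$. Then
$$D=\frac{e^{c-J}}{1+t}\ge\frac{1+c-J}{1+t}. \tag{19}$$
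For $t\le1/3$, Lemma 4 gives $(J+2qc)'\le6g$, and hence $J(t)\le6\int_0^tg$.

For larger $t$ we use a noisy copy of the source, as in [8], together with the joint concavity recalled in Section II. The tangent plane at $(t,0)$, evaluated at $(0,\theta)$, gives $\ln(1+\theta)\le I-tM+\theta D$. With $\theta=1/D-1$ this reads $tM\le c+1-D$. By (19), $tJ'\le qc+J/(1+t)$. So for $t\ge1/3$,
$$(J/q)'\le c/t\le4g.$$
Since $q/(1+t)\le1/4$, we obtain $J(t)/(1+t)\le6\int_0^tg$ for all $t$. Thus
$$D(t)\ge\frac1{1+t}+g(t)-6\int_0^tg.$$
Average over the fading, exchange the integrals, and use $0\le g(t)\le t$. This proves (17).

For (18), normalize $\bar\gamma=1$. The hazard rate $f_L/(1-F)$ is increasing and is of order $\gamma^{L-1}$ near zero. The integrand in (17) therefore vanishes beyond $\gamma=O(\rho^{1/(L-1)})$. This gives $D_{\rm unc}-D^*=O(\rho^{2L/(L-1)})$.

For the reverse bound, send all $n$ real samples uncoded, and let $k=\lfloor n\min(b-1,1)/2\rfloor$. Place the first $k$ samples in one of two slots of length $k$, chosen by the sign of the last sample. The receiver selects the slot with more energy. With $s=\min(t,1)$, a Chernoff bound shows that its error probability satisfies
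$$p\le\Big(1+\frac{t^2}{4(1+t)}\Big)^{-k/2}\le e^{-ks^2/32}.$$

Estimate the $k$ samples linearly from the selected slot. On an error, the empty slot has the larger energy, and its energy is $\chi^2_k$. By sign symmetry and Cauchy–Schwarz, errors add at most
$$\frac{2t}{(1+t)^2}\sqrt{k(k+2)p}\le4ks\sqrt p$$
to the total squared error.

Given its sign, the last sample has variance $v=1-2/\pi$. Linear estimation using the decoded sign has error at most
$$\frac v{1+tv}+3p\le\frac1{1+t}-\frac{2/\pi}{(1+t)^2}+3p.$$
For $b\rho\le1$ we have $\mathrm E_H(1+t)^{-2}\ge1/4$. Also $se^{-ks^2/128}\le5/\sqrt k$. Therefore
$$D^*\le D_{\rm unc}-\frac1{2\pi n}+\frac{23}{\sqrt k}\,\mathrm E_H\big[e^{-ks^2/128}\big].$$
Since $f_L(\gamma)=O(\gamma^{L-1})$, the last term is $O(\rho^{-L}n^{-(L+1)/2})$. Take an even $n\sim A_0\,\rho^{-2L/(L-1)}$. For a large enough constant $A_0$, that term is at most $1/(4\pi n)$, which proves (18). ∎

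The restriction $L\ge2$ in (18) is needed: for $L=1$, the integrand in (17) vanishes once $b\rho\le1/6$.

## VI. Conclusion

We minimized the expected distortion over all source-channel codes, to first order in the fade margin, for scalar fading channels that satisfy the concentration conditions of Section IV. At every fixed bandwidth ratio and SNR, the optimal coefficient is $\kappa_0-\kappa_1$, against $\kappa_0$ for layered broadcast coding. For fixed diversity $L\ge2$ and $b>1$, we found the exact order of the low-SNR gain over uncoded transmission.

The proof of Theorem 1 gives no rate for its remainder term, and we have not determined the constant in (18). The exact value of $D^*$ for general finite $L$ and $\rho$ remains open.

## References

[1] C. T. K. Ng, D. Gündüz, A. J. Goldsmith and E. Erkip, "Minimum expected distortion in Gaussian layered broadcast coding with successive refinement," *Proc. IEEE ISIT*, 2007, arXiv:0704.2659.

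[2] C. T. K. Ng, D. Gündüz, A. J. Goldsmith and E. Erkip, "Distortion minimization in Gaussian layered broadcast coding with successive refinement," *IEEE Trans. Inf. Theory*, 2009, arXiv:0705.3099.

[3] C. Tian, A. Steiner, S. Shamai and S. N. Diggavi, "Successive refinement via broadcast: Optimizing expected distortion of a Gaussian source over a Gaussian fading channel," *IEEE Trans. Inf. Theory*, 2008.

[4] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, 2003.

[5] D. Gündüz and E. Erkip, "Joint source-channel codes for MIMO block-fading channels," *IEEE Trans. Inf. Theory*, 2008, arXiv:0711.1161.

[6] T. J. Goblick, "Theoretical limitations on the transmission of data from analog sources," *IEEE Trans. Inf. Theory*, 1965.

[7] U. Mittal and N. Phamdo, "Hybrid digital-analog (HDA) joint source-channel codes for broadcasting and robust communications," *IEEE Trans. Inf. Theory*, 2002.

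[8] Z. Reznic, M. Feder and R. Zamir, "Distortion bounds for broadcasting with bandwidth expansion," *IEEE Trans. Inf. Theory*, 2006.

[9] C. Tian, S. Diggavi and S. Shamai, "Approximate characterizations for the Gaussian source broadcast distortion region," *IEEE Trans. Inf. Theory*, 2011, arXiv:0906.3183.

[10] Y. Kochman, O. Ordentlich and Y. Polyanskiy, "A lower bound on the expected distortion of joint source-channel coding," arXiv:1902.07979.

[11] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[12] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2009, arXiv:0903.1945.

[13] B. M. Hochwald and T. L. Marzetta, "Unitary space-time modulation for multiple-antenna communications in Rayleigh flat fading," *IEEE Trans. Inf. Theory*, 2000.
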